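# A Short Proof of Manifold Identification for Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging minimizes an expected loss plus a nonsmooth regularizer, using one sample at a time. Lee and Wright proved that its iterates lie on the optimal manifold with probability $1-O(j^{-1/4})$ along a dense set of indices $j$. This paper gives a short, self-contained proof of their theorem, with their constants. Their analysis passes from quadratic growth of the objective to convergence of the iterates, and then to convergence of the averaged gradient. We replace this chain by one convexity inequality, which needs no growth condition and gives a faster rate for the averaged gradient. A separate argument extends identification to every index, with failure probability $O(j^{-1/2}\log j)$.

## 1. Introduction

Nonsmooth regularizers are used in learning to give the solution a structure, such as sparsity. The points sharing this structure typically form a manifold, and it is desirable for an algorithm to reach that manifold as well as to approach the solution. We consider the regularized dual averaging (RDA) method of Xiao (2010), which builds on Nesterov (2009). Lee & Wright (2011a, Theorem 3) showed that RDA identifies the optimal manifold with high probability; a full account appears in Lee & Wright (2012).

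Their analysis imports five results. Two are the regret bound of Xiao (2010) and the identification theorem of Hare & Lewis (2004). The other three are Theorems 5, 9, and 11 of a companion report (Lee & Wright, 2011b). These extend quadratic growth from the manifold to the full space, bound the average distance of the iterates from the solution, and bound the error in the averaged gradient.

Identification by dual averaging has since been studied in other settings. The closest work is that of Duchi & Ruan (2021), who prove almost sure identification of active constraints for a differently weighted method, again using quadratic growth. Sun et al. (2019) and Dai et al. (2023) derive support identification rates under strong convexity. Huang & Lee (2022) treat a momentum variant, conditionally on convergence of its iterates.

In this paper, we prove the theorem of Lee and Wright without importing any of the five results. The three from the companion report are replaced by Lemma 1. What we need of the other two is proved in a few lines by known techniques: the telescoping argument of Nesterov and Xiao, and a projection and monotonicity argument from the theory of partial smoothness (Drusvyatskiy & Lewis, 2014; see also Vaiter et al., 2014). The final step, which combines the optimality condition of the subproblem with a union bound, follows Lee and Wright. The proof is complete at the end of Section 2. Section 3 and the Appendix contain extensions on which it does not depend.

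The key observation is that the averaged gradient can be controlled *without locating the iterates*. Moving a linear term from the loss to the regularizer leaves RDA unchanged, so we may assume that the solution is the origin and minimizes both functions. Convexity then bounds the norm of the gradient $\nabla f(w)$ in terms of $\langle\nabla f(w),w\rangle$, and this inner product is exactly what the regret bound controls.

### 1.1. Notations

The Euclidean norm is written $\|\cdot\|$. For a convex function $\Psi$, we write $\operatorname{dom}\Psi$ for its effective domain and $\partial\Psi$ for its subdifferential. The relative interior of a convex set $C$ is $\operatorname{ri}C$, and the indicator of an event $A$ is $I_{(A)}$.

## 2. Regularized Stochastic Online Learning

We work in the setting of Lee & Wright (2011a). Let $w^*$ solve

$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E_\xi F(w;\xi). \tag{1}$$

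The regularizer $\Psi$ is closed, proper, and convex, with closed domain. The losses $F(\cdot;\xi)$ are convex. On an open set $\mathcal O\supset\operatorname{dom}\Psi$ they are differentiable with $\|\nabla F(w;\xi)\|\le G$, and $f$ is finite.

### 2.1. Regularized Dual Averaging Algorithm

Fix $\gamma>0$ and a starting point $w_1\in\arg\min\Psi$ with $\|w_1-w^*\|\le D$. Given i.i.d. samples $\xi_1,\xi_2,\dots$, RDA forms $g_t:=\nabla F(w_t;\xi_t)$ and $\bar g_t:=\frac1t\sum_{j=1}^t g_j$, and sets

$$w_{t+1}=\arg\min_w\Big\{\langle\bar g_t,w\rangle+\Psi(w)+\frac{\gamma}{\sqrt t}\|w-w_1\|^2\Big\}. \tag{2}$$

### 2.2. Manifold and Assumptions

**Definition 1.** *A set $\mathcal M\ni w^*$ is a* manifold *about $w^*$ if it coincides near $w^*$ with the zero set of a $\mathcal C^2$ map $H:\mathbb R^n\to\mathbb R^k$ for which $\nabla H(w^*)\in\mathbb R^{n\times k}$ has full column rank. The range of this matrix is the* normal space *$N_{\mathcal M}(w^*)$.*

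Of the assumptions made by Lee and Wright, we use the following.

- **Unbiasedness:** $\mathbb E_\xi\nabla F(w;\xi)=\nabla f(w)$ on $\mathcal O$.
- **Lipschitz Property:** $\nabla f$ is $L$-Lipschitz on $\mathcal O$.
- **Nondegeneracy:** $0\in\operatorname{ri}\partial\phi(w^*)$.
- **Partial Smoothness:** $\Psi$ is partly smooth at $w^*$ relative to a manifold $\mathcal M$. We need only two consequences of the definition.
  - (i) (Sharpness) The affine hull of $\partial\Psi(w^*)$ equals $N_{\mathcal M}(w^*)$ up to translation.
  - (ii) (Sub-continuity) If $p_i\to w^*$ within $\mathcal M$, then each $y\in\partial\Psi(w^*)$ is a limit of vectors $y_i\in\partial\Psi(p_i)$.

  Both pass to $\phi$, because $\partial\phi=\nabla f+\partial\Psi$ and $\nabla f$ is continuous.
- **Strong Local Minimizer** (not used until Section 3): for some $c_{\mathcal M}>0$, we have $\phi(w)\ge\phi(w^*)+c_{\mathcal M}\|w-w^*\|^2$ for all $w\in\mathcal M$ near $w^*$.

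By unbiasedness, the errors $g_j-\nabla f(w_j)$ are martingale differences with second moments at most $G^2$. They are therefore orthogonal, and their average $\bar e_t$ over $j\le t$ satisfies

$$\mathbb E\|\bar e_t\|\le G/\sqrt t. \tag{3}$$

**Normalization:** Translate so that $w^*=0$, put $g^*:=\nabla f(0)$, and replace $F$ and $\Psi$ by

$$F(w;\xi)-f(0)-\langle g^*,w\rangle\qquad\text{and}\qquad\Psi(w)-\Psi(0)+\langle g^*,w\rangle.$$

The objectives in (1) and (2) change only by constants. The iterates generated from $w_1$, the listed assumptions, and (3) are thus unaffected. Since $-g^*$ is a subgradient of the original $\Psi$ at $0$, we have from now on

$$f\ge0,\quad\Psi\ge0,\quad f(0)=\Psi(0)=0,\quad\nabla f(0)=0,\quad\|\nabla F\|\le2G. \tag{4}$$

The point $w_1$ need not minimize the new $\Psi$, and we do not require it to.

### 2.3. Regret Bound for RDA Algorithm

Because $\Psi\ge0$, the regularizer can be dropped from the usual regret calculation.

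**Theorem 1.** *Let $K:=\gamma D^2+2G^2/\gamma$. On every sample path,*

$$\sum_{j=1}^t\langle g_j,w_j\rangle\le K\sqrt t,\qquad\forall t\ge1.$$

*Proof.* Put $\beta_0:=\gamma$ and $\beta_t:=\gamma\sqrt t$ for $t\ge1$. For each $t\ge0$, the point $w_{t+1}$ minimizes

$$Q_t(w):=\sum_{j=1}^t\big(\langle g_j,w\rangle+\Psi(w)\big)+\beta_t\|w-w_1\|^2,$$

so strong convexity gives

$$Q_t(u)-Q_t(w_{t+1})\ge\beta_t\|u-w_{t+1}\|^2,\qquad\forall u. \tag{5}$$

Write $d_j:=\|w_{j+1}-w_j\|$. Using $\Psi\ge0$ and $\beta_j\ge\beta_{j-1}$, and then (5), we obtain

$$\begin{aligned}
Q_j(w_{j+1})&\ge Q_{j-1}(w_{j+1})+\langle g_j,w_{j+1}\rangle\\
&\ge Q_{j-1}(w_j)+\beta_{j-1}d_j^2+\langle g_j,w_j\rangle-2Gd_j\\
&\ge Q_{j-1}(w_j)+\langle g_j,w_j\rangle-G^2/\beta_{j-1}.
\end{aligned}$$

Sum over $j\le t$, and use $Q_0(w_1)=0$, $Q_t(w_{t+1})\le Q_t(0)\le\beta_tD^2$, and $\sum_{j=1}^t1/\beta_{j-1}\le2\sqrt t/\gamma$. □

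### 2.4. Manifold Identification

We first prove the geometric fact that Lee and Wright deduce from Hare & Lewis (2004).

**Theorem 2.** *There is $\bar\epsilon>0$ such that $w\in\mathcal M$ whenever $\|w\|<\bar\epsilon$ and some $v\in\partial\phi(w)$ has $\|v\|<\bar\epsilon$.*

*Proof.* Otherwise there are $x_i\notin\mathcal M$ and $v_i\in\partial\phi(x_i)$ with $x_i\to0$ and $v_i\to0$. As $\mathcal M$ is closed near $0$, for large $i$ the point $x_i$ has a nearest point $p_i\in\mathcal M$, and $p_i\to0$. By the Lagrange multiplier rule,

$$u_i:=\frac{x_i-p_i}{\|x_i-p_i\|}=\nabla H(p_i)\lambda_i$$

for some $\lambda_i$. The $\lambda_i$ are bounded because $\nabla H(0)$ has full column rank. Along a subsequence, $u_i$ therefore converges to a unit vector $u\in N_{\mathcal M}(0)$.

Nondegeneracy and sharpness give $\tau u\in\partial\phi(0)$ for some $\tau>0$. Sub-continuity gives $y_i\in\partial\phi(p_i)$ with $y_i\to\tau u$. Monotonicity of $\partial\phi$ now yields $0\le\langle v_i-y_i,u_i\rangle\to-\tau$, a contradiction. □

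The next lemma takes the place of the three results from the companion report.

**Lemma 1.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that*

$$\mathbb P(\|\bar g_t\|\ge\epsilon)\le C_\epsilon\,t^{-1/2},\qquad\forall t\ge1.$$

*Proof.* Since $f(0)=0$ and $\nabla f(0)=0$, there is a ball $\{\|z\|\le r\}\subset\mathcal O$, with $r>0$, on which $f\le\epsilon r/2$. For $z$ in this ball and any $w\in\mathcal O$, convexity and $f\ge0$ give

$$\langle\nabla f(w),z-w\rangle\le f(z)-f(w)\le\epsilon r/2.$$

Maximizing over $z$, we obtain

$$\|\nabla f(w)\|\le\frac\epsilon2+\frac1r\langle\nabla f(w),w\rangle. \tag{6}$$

Averaging (6) over $w_1,\dots,w_t$ shows that $\|\bar g_t\|\le\epsilon/2+Z_t$, where

$$Z_t:=\|\bar e_t\|+\frac1{rt}\sum_{j=1}^t\langle\nabla f(w_j),w_j\rangle.$$

Here $Z_t\ge0$, because $\langle\nabla f(w),w\rangle\ge f(w)\ge0$. Unbiasedness gives $\mathbb E\langle\nabla f(w_j),w_j\rangle=\mathbb E\langle g_j,w_j\rangle$, so (3) and Theorem 1 imply $\mathbb EZ_t\le(G+K/r)t^{-1/2}$. Markov's inequality proves the claim with $C_\epsilon=2(G+K/r)/\epsilon$. □

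For a radius $\bar r>0$, the index set of Lee and Wright is

$$\mathcal S:=\Big\{j\ge1\ \Big|\ \mathbb E\big[I_{(\|w_j\|\le\bar r)}\|w_j\|^2\big]\le j^{-1/4}\ \text{ and }\ \mathbb E\big[I_{(\|w_j\|>\bar r)}\|w_j\|\big]\le j^{-1/4}/\bar r\Big\}.$$

We can now prove their theorem.

**Theorem 3.** *Let $\bar\epsilon$ be any threshold as in Theorem 2, and set*

$$\delta:=\frac{\bar\epsilon}{3\max(1,L)},\qquad\zeta_1:=\frac1\delta\Big(\frac1\delta+\frac1{\bar r}\Big).$$

*For every $\zeta_2>0$ and all sufficiently large $j\in\mathcal S$,*

$$\mathbb P(w_j\in\mathcal M)\ge1-(\zeta_1+\zeta_2)j^{-1/4}.$$

*Proof.* Let $j\ge j_0:=1+\lceil36\gamma^2(\delta+D)^2/\bar\epsilon^2\rceil$. The optimality condition for (2) gives

$$\nabla f(w_j)-\bar g_{j-1}-\frac{2\gamma}{\sqrt{j-1}}(w_j-w_1)\in\partial\phi(w_j).$$

Suppose that $\|w_j\|\le\delta$ and $\|\bar g_{j-1}\|<\bar\epsilon/3$. The first and third terms then have norm at most $\bar\epsilon/3$ each, so $w_j\in\mathcal M$ by Theorem 2. Hence

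$$\mathbb P(w_j\notin\mathcal M)\le\mathbb P(\|w_j\|>\delta)+\mathbb P(\|\bar g_{j-1}\|\ge\bar\epsilon/3). \tag{7}$$

For $j\in\mathcal S$, the first probability on the right is at most $\zeta_1j^{-1/4}$, as we see by taking expectations in

$$I_{(\|w_j\|>\delta)}\le\delta^{-2}I_{(\|w_j\|\le\bar r)}\|w_j\|^2+\delta^{-1}I_{(\|w_j\|>\bar r)}\|w_j\|.$$

By Lemma 1, the second is at most $C_{\bar\epsilon/3}(j-1)^{-1/2}$, which is below $\zeta_2j^{-1/4}$ for large $j$. □

Theorem 3 of Lee & Wright (2011a) is a special case. They take $c,\bar r>0$ such that $\phi(w)\ge c\|w\|^2$ for $\|w\|\le\bar r$, and use the same $\zeta_1$ together with

$$\zeta_2=1.2\Big(\frac3{\bar\epsilon}\Big)^2\nu,\qquad\nu=\Big[L\mu+2\sqrt{G(G+4L\mu)}\Big]^2,\qquad\mu=\sqrt{\frac{K_0}c}+\frac{K_0}{c\bar r}, \tag{8}$$

where $K_0:=\gamma D^2+G^2/\gamma$. Our proof covers all positive $\bar r$ and $\zeta_2$, so it never needs this growth inequality.

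## 3. Identification at Every Iterate

Lee and Wright complement their theorem by showing that $\mathcal S$ has density one. We show instead that the restriction to $\mathcal S$ can be removed. The additional ingredient is an estimate for the last iterate, obtained by the suffix averaging technique of Shamir & Zhang (2013).

**Lemma 2.** *Under the normalization (4), $\mathbb E\phi(w_t)=O(t^{-1/2}\log t)$.*

*Proof.* This is proved in the Appendix. □

**Theorem 4.** *As $j\to\infty$ through all integers, $\mathbb P(w_j\notin\mathcal M)=O(j^{-1/2}\log j)$.*

*Proof.* The origin is the only minimizer of $\phi$. Otherwise convexity would give nonzero minimizers arbitrarily near it. These would lie in $\mathcal M$ by Theorem 2, contrary to the strong local minimizer assumption.

Since $\phi$ is closed, it follows that $\phi\ge\eta$ on the sphere $\|w\|=\delta$ for some $\eta>0$. By convexity the same bound holds outside the sphere, so $\mathbb P(\|w_j\|>\delta)\le\mathbb E\phi(w_j)/\eta$. Now apply Lemmas 1 and 2 in (7). □

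## 4. Conclusion

We have derived the identification theorem of Lee and Wright from a telescoping sum, monotonicity of the subdifferential, and the convexity inequality (6). Quadratic growth plays no part in the proof. Even for identification at every iterate, the strong local minimizer assumption serves only to make the solution unique.

## Appendix: Proof of Lemma 2

For each $t$, the inequality $Q_t(w_{t+1})\le Q_t(0)$ bounds $\|w_{t+1}\|$ and $\Psi(w_{t+1})$ by deterministic constants, so all expectations below are finite. Put $\Delta_j:=\mathbb E\phi(w_j)\ge0$ and $V_t(u):=Q_t(u)-Q_t(w_{t+1})\ge0$. For $u\in\operatorname{dom}\Psi$, (5) gives

$$\begin{aligned}
V_j(u)-V_{j-1}(u)&=(Q_j-Q_{j-1})(u)-(Q_j-Q_{j-1})(w_{j+1})-V_{j-1}(w_{j+1})\\
&\le\langle g_j,u-w_{j+1}\rangle+\Psi(u)-\Psi(w_{j+1})+(\beta_j-\beta_{j-1})\|u-w_1\|^2-\beta_{j-1}d_j^2.
\end{aligned}$$

Let $u$ be either $0$ or $w_k$ with $k\le j$, so that $u$ is determined by $\xi_1,\dots,\xi_{j-1}$. Unbiasedness, convexity, and the gradient bound in (4) give

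$$\mathbb E\langle g_j,u-w_{j+1}\rangle\le\mathbb E\big[f(u)-f(w_j)+2Gd_j\big]\le\mathbb E\big[f(u)-f(w_{j+1})+4Gd_j\big].$$

Since $4Gd_j-\beta_{j-1}d_j^2\le4G^2/\beta_{j-1}$, we conclude that

$$\mathbb E\big[V_j(u)-V_{j-1}(u)\big]+\Delta_{j+1}-\mathbb E\phi(u)\le(\beta_j-\beta_{j-1})\,\mathbb E\|u-w_1\|^2+\frac{4G^2}{\beta_{j-1}}. \tag{9}$$

First take $u=0$ and sum over $j\le t$. By (5) and $V_0(0)=\beta_0\|w_1\|^2$,

$$\beta_t\,\mathbb E\|w_{t+1}\|^2+\sum_{j=2}^{t+1}\Delta_j\le\Big(\gamma D^2+\frac{8G^2}\gamma\Big)\sqrt t\le8K_0\sqrt t. \tag{10}$$

In particular, $\sup_k\mathbb E\|w_k-w_1\|^2<\infty$.

Next take $u=w_k$. The right side of (9) is then at most $C(\sqrt{j+1}-\sqrt j)$, with $C$ independent of $j$ and $k$. Summing over $k\le j<t$, and using $V_{k-1}(w_k)=0\le V_{t-1}(w_k)$, we get

$$\sum_{j=k+1}^t(\Delta_j-\Delta_k)\le C(\sqrt t-\sqrt k)\le\frac{C(t-k)}{\sqrt t}. \tag{11}$$

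Fix $t\ge3$, and let $A_m$ be the mean of $\Delta_{t-m+1},\dots,\Delta_t$. By (11) with $k=t-m$,

$$A_m-A_{m+1}=\frac{A_m-\Delta_{t-m}}{m+1}\le\frac C{(m+1)\sqrt t}.$$

Summing over $1\le m\le t-2$ and applying (10) gives

$$\Delta_t=A_1\le A_{t-1}+\frac{C\log t}{\sqrt t}\le\frac{8K_0}{\sqrt{t-1}}+\frac{C\log t}{\sqrt t}.\qquad\square$$

**Remark (the starting index).** Lee and Wright state their theorem for sufficiently large $j\in\mathcal S$, while their proof supplies the explicit index $j_0$. With the constants (8), the estimate (10) recovers this index as well.

The defining property of $c$ and $\bar r$, together with convexity, gives $\|w\|\le\sqrt{\phi(w)/c}+\phi(w)/(c\bar r)$ for all $w$. Also $\Delta_1\le GD\le K_0$, since $w_1$ minimizes the original regularizer. Hence (10) and Jensen's inequality give $\frac1t\sum_{j\le t}\mathbb E\|w_j\|\le9\mu t^{-1/4}$. By (3), the Lipschitz property, and $\nu\ge4G^2+20GL\mu$,

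$$\mathbb E\|\bar g_t\|^2\le2G\,\mathbb E\|\bar g_t\|\le2G(G+9L\mu)t^{-1/4}\le\nu t^{-1/4}.$$

As $2^{1/4}<1.2$, Markov's inequality bounds the last term of (7) by $\zeta_2j^{-1/4}$ for every $j\ge2$. The conclusion of Theorem 3 therefore holds for all $j\in\mathcal S$ with $j\ge j_0$.
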